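# Exact asymptotic limits for recovering a Lipschitz treatment effect from low-dimensional conditional effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effects conditional on a few covariates are easy to interpret. Wu, Han, Tong and Li suggest that an ensemble of them may approach the effect conditional on all $p$ covariates. We determine how close it can come. Suppose that the full effect is $L$-Lipschitz in the Euclidean norm, and that the covariates have a known law, either uniform on a cube or Gaussian first-order autoregressive. As $p\to\infty$ with $l=o(p)$, the best reconstruction from all effects on at most $l$ covariates has worst-case mean squared error $(1+o(1))cL^2/(l+1)$, with an explicit $c$. For fixed $l$, bounding finitely many higher derivatives by an arbitrarily small constant does not lower this error. The same value is the minimax risk over all estimators from $N$ observations when $l$ is fixed and $p^l\ll N\ll p^{l+1}$. This also holds when $N$ is superpolynomial and subexponential in $p$, with $l$ determined by $\binom pl\approx N$. The minimax lower bound holds for every propensity score, while the upper bound needs a sufficiently accurate clipped estimate of the score.

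## 1. Introduction

The effect of a treatment often depends on many characteristics of a patient, but it is usually reported for one or two at a time. Such low-dimensional conditional effects can be estimated by weighting (Abrevaya, Hsu and Lieli, 2015) or by augmented weighting (Lee, Okui and Whang, 2017). Wu et al. (2021) estimate them by propensity score regression (PSR), which first conditions on the covariates of interest and the score, and then averages over the score.

Wu et al. also propose a more ambitious use of the PSR. One divides the covariates into many small subsets, estimates the effect on each, and uses the resulting ensemble to approach the effect given all covariates. Their theory concerns one subset at a time, so it leaves two questions open. How much does the ensemble miss when each of its members is known exactly? Could another use of the same data miss less?

We answer both questions, with asymptotically exact constants, for Lipschitz effects and the two kinds of covariates in their simulations. In the worst case, subsets of size $l=o(p)$ leave a fraction $1/(l+1)$ of the largest possible variance of the effect unexplained. We construct effects of this size whose conditional effects on all such subsets are exactly zero. For Gaussian covariates and a single-index score, the intermediate estimands of the PSR are zero as well.

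For fixed $l$, no estimator does better when $N=o(p^{l+1})$, even with a known score. Under a mild condition on the estimated score, an ensemble attains the bound once $N/p^l\to\infty$. The ensemble strategy is thus asymptotically minimax in this range. The choice of subsets matters, however. With independent covariates, disjoint blocks of up to $p/2$ covariates are asymptotically no better in the worst case than single covariates.

Section 2 sets up the problem and reviews earlier work. Section 3 gives the construction, the estimator and the main theorems. Section 4 applies them to the choice of subsets and to treatment decisions, and §5 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2. Motivations

### 2.1 Notation and assumptions

We observe $N$ independent copies of $(X,D,Y)$, where $X\in\mathbb R^p$, $D\in\{0,1\}$ and $Y=Y(D)$. Treatment is independent of $(Y(0),Y(1))$ given $X$, and $e(X)=\mathbb P(D=1\mid X)\in(0,1)$. For $S\subseteq\{1,\dots,p\}$, put
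$$
\eta(X)=\mathbb E\{Y(1)-Y(0)\mid X\},\qquad 
\tau_S=\mathbb E\{\eta(X)\mid X_S\},\qquad 
\beta_S=\mathbb E\{\eta(X)\mid X_S,e(X)\}.
$$
The PSR estimates $\beta_S$ in its first step and $\tau_S$ in its second.

We write $|\cdot|$ for the Euclidean norm, $\|h\|^2=\mathbb Eh(X)^2$, and
$$
[h]_j=\sup_x\ \sup_{|v_1|=\dots=|v_j|=1}\big|\nabla^jh(x)[v_1,\dots,v_j]\big|.
$$

*Assumption 1.* The law of $X$ is known, and is one of the following.

- (U) Uniform on $[-1/2,1/2]^p$. Put $c=1/\pi^2$.
- (G) Normal with mean zero and covariance $\Sigma_{jj'}=\rho^{|j-j'|}$, where $0\le\rho<1$. Put $c=(1+\rho)/(1-\rho)$.

*Assumption 2.* The function $\eta$ is $L$-Lipschitz. Moreover, $|\mathbb E\eta(X)|\le B$, $|\mathbb E\{Y(0)\mid X\}|\le B$, and $\mathbb V\{Y(d)\mid X\}\le B^2$ for $d=0,1$.

The Gaussian covariates of Wu et al. have $\rho=1/2$, so $c=3$. All limits are as $p\to\infty$, with $L,B>0$ and $\rho$ fixed. The score and the sample size may depend on $p$. Throughout,
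$$
\sigma_l^2=\frac{cL^2}{l+1}.
$$

### 2.2 Reconstruction from an ensemble

For a family $\mathcal S$ of subsets, define
$$
\mathcal E(\mathcal S)=\inf_{\mathcal A}\ \sup_\eta\ \big\|\mathcal A\big((\tau_S)_{S\in\mathcal S}\big)-\eta\big\|^2 .
$$
The infimum is over all reconstruction maps, linear or not, and $\eta$ ranges over the effects allowed by Assumption 2. This is the error that remains when the ensemble is known exactly. We write $\mathcal E_l$ when $\mathcal S$ consists of all subsets of size at most $l$.

An upper bound comes from a standard expansion. For $\nu\in\{0,1,\dots\}^p$, let $\deg\nu=\sum_j\nu_j$ and
$$
\Psi_\nu(x)=
\begin{cases}
\prod_{j:\nu_j>0}\sqrt2\cos\{\pi\nu_j(x_j+1/2)\}&\text{under (U)},\\
\prod_jH_{\nu_j}\{(\Sigma^{-1/2}x)_j\}&\text{under (G)},
\end{cases}
$$
where the $H_r$ are the orthonormal Hermite polynomials. Let $\Pi_l$ be the projection onto the span of the $\binom{p+l}{l}$ functions with $\deg\nu\le l$.

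**Proposition 1.** *Under Assumptions 1 and 2, $\Pi_l\eta$ is determined by $\{\tau_S:|S|\le l\}$, and $\|\eta-\Pi_l\eta\|^2\le\sigma_l^2$.*

This bound uses only the average of $|\nabla\eta|^2$. A Lipschitz condition controls the gradient at every point, so one might expect a smaller error. One might also hope to gain from further smoothness, or from the information in the ensemble that $\Pi_l$ discards. Theorem 1 shows that none of these helps in the limit.

### 2.3 Comparison with existing results

The closest work is Bizeul and Klartag (2025), on Lipschitz regression. They use the Hermite form of the bound in Proposition 1 and the associated projection estimator. For standard Gaussian and uniform covariates, they show that the minimax risk has order $\log p/\log N$ when $p^5\le N\le\exp(c_0\sqrt p\log p)$, up to unspecified constants. Their lower bound starts from random multilinear polynomials, and we take that idea from them.

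In this problem, a constant in the risk is an exponent in the sample size. Their result says that error $\epsilon$ requires $p^{\Theta(1/\epsilon)}$ observations, whereas Theorem 2 identifies the power of $p$. To our knowledge, the exact constant is new even for ordinary regression with standard Gaussian covariates.

Adcock, Griebel and Maier (2024) obtain exact approximation errors for Lipschitz maps, but normalize them by a Sobolev norm instead of the Lipschitz constant. Liu (2026) gives minimax rates for Lipschitz operators under product measures. Risk curves with steps at integer powers of the dimension are known for kernel methods (Ghorbani et al., 2021). In causal inference, Li, Litvin and Manski (2023) study what reports on binary subgroups identify about finer effects.

## 3. Limits of the ensemble

### 3.1 Description of the construction

Consider $F=n^{-1/2}\sum_{j\le n}X_jX_{n+j}$ with independent standard normal covariates. It has variance one, and its conditional mean given any one covariate is zero. It is not Lipschitz, but $|\nabla F|^2$ is close to $2$ with high probability. This suggests that changing $F$ on a small set can make it nearly $\sqrt2$-Lipschitz, which would match $\sigma_1^2=L^2/2$.

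We carry this out for interactions of any order $k$, in three steps.

- **Step 1.** Form $k$ independent groups of variables from disjoint sets of covariates.
- **Step 2.** Take a $k$-way interaction of the groups with random signs.
- **Step 3.** Modify it on a small set, so that its Lipschitz constant is close to its typical gradient norm and it remains odd in each group.

Below, $\mathbb E_\xi$ averages over uniform signs $\xi$, and $X_{-I}$ denotes the covariates outside $I$.

**Proposition 2.** *Let Assumption 1 hold. Let $k\ge1$ be fixed, or let $k\to\infty$ with $k=o(p)$, and put $\sigma=\sigma_{k-1}$. Let $\alpha\in\mathbb R^p$ be arbitrary under (G), and have at most $p/2$ nonzero entries under (U). For every $\epsilon>0$ and integer $q\ge2$, there is $\delta>0$ such that the following holds for large $p$.*

*There are disjoint sets $I_1,\dots,I_k$, orthonormal functions $\Phi_1,\dots,\Phi_M$ with $M\ge(\delta p/k)^k$, and $L$-Lipschitz functions $\eta_\xi$, $\xi\in\{-1,1\}^M$. With $F_\xi=M^{-1/2}\sum_\nu\xi_\nu\Phi_\nu$, they satisfy:*

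*(a) $\mathbb E\{\eta_\xi(X)\mid X_{-I_i},\alpha^\top X\}=0$ for all $i$ and $\xi$;*

*(b) $\mathbb E_\xi\|\eta_\xi-\sigma F_\xi\|^2\le\epsilon^2\sigma^2$;*

*(c) $\mathbb E_\xi\mathbb E|F_\xi(X)|\ge\sqrt{2/\pi}-\epsilon$;*

*(d) if $k$ is fixed, then $[\eta_\xi]_j\le\epsilon$ for $2\le j\le q$ and all $\xi$.*

A subset with fewer than $k$ elements misses some $I_i$, so (a) hides these effects from the ensemble. The large number $M$ of free signs hides them from any estimator with $N=o(M)$.

### 3.2 Nonparametric estimator

Let $N'=\lfloor N/2\rfloor$. Let $\hat e$ take values in $[t,1-t]$, where $0<t\le1/2$. It may be fixed in advance, or computed from the pairs $(X_i,D_i)$ with $i>N'$. Define
$$
Z_i=\frac{D_iY_i}{\hat e(X_i)}-\frac{(1-D_i)Y_i}{1-\hat e(X_i)},\qquad
\hat\eta_l=\sum_{\deg\nu\le l}\Big\{\frac1{N'}\sum_{i\le N'}Z_i\Psi_\nu(X_i)\Big\}\Psi_\nu .
$$
Each coefficient estimates a linear functional of $\{\tau_S:|S|\le l\}$, so this is a sample version of the reconstruction in Proposition 1. We measure the error in the score by
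$$
w=\frac{|e-\hat e|}{\hat e(1-\hat e)},\qquad \omega=\{\mathbb Ew(X)^4\}^{1/2},
$$
where the expectation is over $\hat e$ and an independent $X$.

**Proposition 3.** *Under Assumptions 1 and 2, there is $C=C(B,L,c)$ such that*
$$
\mathbb E\|\hat\eta_l-\eta\|^2\le\sigma_l^2+C\omega+\frac{C\,3^l}{t^2N}\binom{p+l}{l}.
$$

The error in the score is not multiplied by the number of subsets.

### 3.3 Theoretical properties

We first determine what an exactly known ensemble misses.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $l=o(p)$. Then*
$$
\mathcal E_l=(1+o(1))\frac{cL^2}{l+1}.
$$
*More precisely:*

*(i) There are $L$-Lipschitz effects with $\|\eta\|^2=(1-o(1))\sigma_l^2$ and $\tau_S=0$ for every $|S|\le l$.*

*(ii) Suppose that $e(x)=g(\alpha^\top x)$, with $\alpha$ arbitrary under (G) and having at most $p/2$ nonzero entries under (U). Then these effects can be chosen to have $\beta_S=0$ for every $|S|\le l$ as well.*

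*(iii) If $l$, $q\ge2$ and $\epsilon_0>0$ are fixed, they can also be chosen with $[\eta]_j\le\epsilon_0$ for $2\le j\le q$.*

The case $l=0$ shows that $cL^2$ is asymptotically the largest variance of an $L$-Lipschitz effect. Single covariates can therefore miss one half of that amount, and pairs can miss one third.

We next allow arbitrary estimators. For a given score $e$, let
$$
\mathcal R_N=\inf_{\hat\eta}\ \sup\ \mathbb E\|\hat\eta-\eta\|^2 .
$$
The supremum is over outcome laws satisfying Assumption 2, and the estimator may use $e$. We consider two regimes.

- (R1) The integer $l\ge0$ is fixed, $N/p^l\to\infty$ and $N/p^{l+1}\to0$.
- (R2) We have $\log N/\log p\to\infty$ and $\log N=o(p)$, and $l$ is the largest integer not exceeding $p/2$ with $\binom pl\le N$.

*Assumption 3.* We have $(l+1)\omega\to0$. In addition, $p^l/(t^2N)\to0$ in (R1), and $\log(1/t)=o(\log N)$ in (R2).

This assumption allows extreme scores. In (R1), suppose that some estimate $\tilde e$ from the held-out pairs satisfies $\mathbb E|\tilde e(X)-e(X)|\to0$, and that
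$$
\lim_{t\to0}\limsup_{p\to\infty}\mathbb P\{e(X)\notin[t,1-t]\}=0 .
$$
Then Assumption 3 holds when $\tilde e$ is clipped at a level tending to zero slowly enough (see §S1). No moment of $1/e$ is needed.

**Theorem 2.** *Let Assumptions 1 and 2 hold, in regime (R1) or (R2).*

*(i) For every sequence of propensity scores, $\mathcal R_N\ge(1-o(1))\sigma_l^2$. In (R1), this remains true under the extra restriction $[\eta]_j\le\epsilon_0$ for $2\le j\le q$, with any fixed $q\ge2$ and $\epsilon_0>0$.*

*(ii) Under Assumption 3, $\hat\eta_{l'}$ has maximum risk at most $(1+o(1))\sigma_l^2$. Here $l'=l$ in (R1), and $l'=(1-o(1))l$ is suitably chosen in (R2). Consequently,*
$$
\mathcal R_N=(1+o(1))\frac{cL^2}{l+1}.
$$

For example, take $\rho=1/2$ and $N=\lfloor p^\kappa\rfloor$ with a noninteger $\kappa>0$. Under Assumption 3, the minimax risk converges to $3L^2/\lceil\kappa\rceil$.

## 4. Application

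### 4.1 Choice of the subsets

Reporting all $\binom pl$ subsets is burdensome, so it is natural to ask whether fewer would do. Say that $\mathcal S$ *covers* a set if one of its members contains that set.

**Corollary 1.** *Let Assumptions 1 and 2 hold with independent covariates, that is, under (U) or under (G) with $\rho=0$. Fix $k\ge2$ and $\gamma>0$. If $\mathcal S$ fails to cover at least $\gamma\binom pk$ sets of size $k$, then*
$$
\mathcal E(\mathcal S)\ge cL^2/k-o(1).
$$
*If it also covers every set of size $k-1$, then $\mathcal E(\mathcal S)\to cL^2/k$. In particular, $\mathcal E(\mathcal S)\to cL^2/2$ for partitions into blocks of size at most $p/2$.*

Thus covering 99% of all pairs gives no limiting worst-case improvement over single covariates. Covering all pairs lowers the error from $cL^2/2$ to at most $cL^2/3$.

### 4.2 Treatment decisions

A rule treats a unit with probability $a(X)\in[0,1]$. Its regret is $\mathbb E\{\eta(X)_+-a(X)\eta(X)\}$. As is familiar under partial identification (Manski, 2007), the rule in our upper bound randomizes.

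**Corollary 2.** *Let Assumptions 1 and 2 hold. Consider either the rules based on $\{\tau_S:|S|\le l\}$ with $l=o(p)$, or all rules based on the sample in (R1) or (R2) under Assumption 3. In both cases, the minimax expected regret lies between*
$$
(1-o(1))\frac{\sigma_l}{\sqrt{2\pi}}\qquad\text{and}\qquad(1+o(1))\frac{\sigma_l}{2}.
$$

## 5. Discussion

For the designs and regimes studied here, the ensemble strategy of Wu et al. cannot be improved to first order in the worst case, provided that it uses all subsets of the appropriate size. Its progress is slow, because each further step in $1/2,1/3,1/4,\dots$ costs another factor of $p$ in the sample size. Our upper bound uses series estimates. We do not claim that separately tuned PSR curves attain it.

The results are asymptotic, and they concern known, continuous covariate laws and real-valued outcomes. They do not directly cover categorical covariates, and an effect with sparse or additive structure can be much easier to recover. We have not determined the exact risk at the steps $N\asymp p^l$. The two constants in Corollary 2 also differ, by a factor of about $1.25$.

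## Supplementary Material

### S1. Proofs of Propositions 1 and 3

Let $h$ be locally Lipschitz, with $h$ and $\nabla h$ square integrable, and put $\theta_\nu=\mathbb E(h\Psi_\nu)$. Integration by parts and Bessel's inequality give
$$
\sum_\nu(\deg\nu)\,\theta_\nu^2\le c\,\mathbb E|\nabla h|^2. \tag{S.1}
$$
Indeed, under (U) they give $\pi^2\sum_\nu(\sum_j\nu_j^2)\theta_\nu^2\le\mathbb E|\nabla h|^2$. Under (G) they bound the left side of (S.1) by $\mathbb E|\Sigma^{1/2}\nabla h|^2$. The largest eigenvalue of $\Sigma$ is at most its largest row sum, which is at most $c$.

In particular, $\mathbb V(h)\le c\,\mathbb E|\nabla h|^2$. If $h$ is centered and $\Lambda$-Lipschitz, applying this to $h$ and $h^2$ gives
$$
\mathbb Eh^2\le c\Lambda^2,\qquad \mathbb Eh^4\le5c^2\Lambda^4. \tag{S.2}
$$

*Proof of Proposition 1.* The error bound follows from (S.1). If $\deg\nu\le l$, then $\Psi_\nu$ is a finite sum of functions $f_S(X_S)$ with $|S|\le l$. Under (U) there is one term, and under (G) we expand the polynomial into monomials. Finally, $\mathbb E(\eta f_S)=\mathbb E(\tau_Sf_S)$. ∎

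*Proof of Proposition 3.* Condition on $\hat e$, and write $\mu_0=\mathbb E\{Y(0)\mid X\}$. By unconfoundedness,
$$
\mathbb E(Z\mid X)-\eta=\frac{e-\hat e}{\hat e(1-\hat e)}\{\mu_0+(1-\hat e)\eta\},\qquad 
\mathbb E(Z^2\mid X)\le Ct^{-2}(1+\eta^2).
$$
By orthogonality, the conditional risk equals
$$
\|\eta-\Pi_l\eta\|^2+\big\|\Pi_l\{\mathbb E(Z\mid X)-\eta\}\big\|^2+\frac1{N'}\sum_{\deg\nu\le l}\mathbb V(Z\Psi_\nu).
$$
The first term is at most $\sigma_l^2$. By (S.2), $\mathbb E\eta^4\le C$, so the Cauchy–Schwarz inequality bounds the expectation of the second term by $C\omega$.

For the third term, $(\mathbb E\Psi_\nu^4)^{1/2}\le3^l$. Under (U) this holds because $\Psi_\nu^2\le2^l$. Under (G) it is Gaussian hypercontractivity, which states that $\mathbb EP^4\le9^l(\mathbb EP^2)^2$ for polynomials $P$ of degree at most $l$. Hence each variance is at most $Ct^{-2}3^l$. ∎

*The sufficient condition for Assumption 3.* Fix $t$, and let $\hat e$ and $e_t$ be $\tilde e$ and $e$ clipped to $[t,1-t]$. Then $\mathbb E|\hat e-e_t|\to0$. On this interval $w^4$ is Lipschitz in $\hat e$, and at $\hat e=e_t$ it is at most $16\cdot1\{e\notin[t,1-t]\}$. Thus
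$$
\limsup_p\omega^2\le16\limsup_p\mathbb P\{e(X)\notin[t,1-t]\}.
$$
Letting $t\to0$ slowly enough gives both requirements in (R1).

### S2. Two lemmas

Let $U=(U_1,\dots,U_k)$, with $U_i\in\mathbb R^n$, have independent coordinates. Either all are uniform on $[-1/2,1/2]$, and we put $\lambda=\pi^2$, or all are standard normal, and we put $\lambda=1$. Fix $\epsilon\in(0,1/4)$.

We seek orthonormal functions $\Phi_1,\dots,\Phi_M$ of $U$, and functions $h_\xi$ on $\mathbb R^{kn}$, with the following properties. Here $F_\xi=M^{-1/2}\sum_\nu\xi_\nu\Phi_\nu$.

- (P1) Each $h_\xi$ is $(1+\epsilon)\sqrt{k\lambda}$-Lipschitz, and changes sign when any one $u_i$ is replaced by $-u_i$.
- (P2) $\mathbb E_\xi\mathbb E(h_\xi-F_\xi)^2\le\epsilon^2$.
- (P3) $\mathbb E_\xi\mathbb E|F_\xi|\ge\sqrt{2/\pi}-\epsilon$.

We use a standard net bound. Call $\sum_\nu a_\nu\xi_\nu$ a *unit sum* if its coefficients are fixed and $\sum a_\nu^2=1$. A unit sum has variance one and fourth moment at most three. Its absolute value exceeds $x$ with probability at most $2\exp(-x^2/2)$.

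Let $A$ be an array of order $j$ and side $n$ whose entries are unit sums in disjoint sets of signs. Let $\|A\|_{\rm op}$ be the supremum of the multilinear form $|A[v_1,\dots,v_j]|$ over unit vectors. For fixed unit vectors, the form is again a unit sum. The sphere has a $1/(2j)$-net of size at most $(1+4j)^n$, and $\|A\|_{\rm op}$ is at most twice the maximum over the product of these nets. Therefore
$$
\mathbb P(\|A\|_{\rm op}>2x)\le2\exp(4j^2n-x^2/2),\qquad \mathbb E\|A\|_{\rm op}^2\le Cj^2n, \tag{S.3}
$$
where $C$ is absolute.

**Lemma 1.** *Fix $k\ge1$ and $q\ge2$. There is an integer $m$ such that, for all large $n$, (P1)–(P3) can be satisfied with $M\ge\{n/(2m)\}^k$ and $[h_\xi]_j\le\epsilon$ for $2\le j\le q$.*

*Proof.* Choose an odd function $\phi$, bounded and with bounded derivatives of every order, such that one coordinate of $U$ gives
$$
\mathbb E\phi^2=1,\qquad \lambda':=\mathbb E\phi'^2\le(1+\epsilon/4)^2\lambda .
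$$
In the uniform case, take $\sqrt2\sin(\pi x)$. In the normal case, take a multiple of $\sin(\vartheta x)$ with $\vartheta$ small. In this proof, $C$ may depend on $k$, $q$ and $\epsilon$, but not on $m$, $n$ or $\xi$.

*The interaction.* From each $u_i$, take $m$ disjoint blocks $u_{i1},\dots,u_{im}$ of length $s=\lfloor n/m\rfloor$. Put $y_{ib}=s^{-1/2}\phi(u_{ib})$, with $\phi$ applied to each coordinate. Arrange $M=ms^k$ signs into $m$ arrays $\xi^{(b)}$ of order $k$ and side $s$, and define
$$
G_b=\xi^{(b)}[y_{1b},\dots,y_{kb}],\qquad F=F_\xi=m^{-1/2}\sum_{b=1}^mG_b .
$$
The corresponding $\Phi_\nu$ are distinct products of $k$ values of $\phi$, so they are orthonormal.

Given $U$, the coefficients of the signs in $F$ are at most $CM^{-1/2}$ in absolute value. Their sum of squares is $m^{-1}\sum_b\prod_i|y_{ib}|^2$, which tends to one in probability as $n\to\infty$. By Lindeberg's theorem, $F_\xi(U)$ converges in law to a standard normal variable. This gives (P3).

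*Derivatives.* Call $\xi$ regular if $\|\xi^{(b)}\|_{\rm op}\le8k\sqrt s$ for all $b$. By (S.3), this fails with probability at most $2m\exp(-4s)$. Put $h_\xi=0$ when it fails, and now fix a regular $\xi$.

We have $|y_{ib}|\le C$, and each derivative of $y_{ib}$ of order $1,\dots,q+1$ has operator norm at most $Cs^{-1/2}$. Each term in a derivative of $G_b$ contains at least one differentiated factor, which cancels the factor $\sqrt s$ from the array. Hence $[G_b]_j\le C$ for $1\le j\le q+1$. The $G_b$ use disjoint coordinates, so the Cauchy–Schwarz inequality gives
$$
[F]_1\le C,\qquad [F]_j\le Cm^{-1/2}\quad(2\le j\le q+1). \tag{S.4}
$$

Let $Q=|\nabla F|^2=m^{-1}\sum_b|\nabla G_b|^2$. By (S.4) and the product rule, $[Q]_j\le Cm^{-1/2}$ for $1\le j\le q$. Each of the $ks$ partial derivatives of $G_b$ has mean square $\lambda'/s$. The variables $|\nabla G_b|^2$ are independent and bounded by $C$. Thus
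$$
\mathbb EQ=k\lambda',\qquad \mathbb V(Q)\le C/m. \tag{S.5}
$$

*The modification.* Choose a smooth odd function $\psi$ with $\psi(x)=x$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi'=0$ outside $[-2,2]$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one below $(1+\epsilon/2)^2k\lambda$ and zero above $(1+3\epsilon/4)^2k\lambda$. With $T=m^{1/4}$, define
$$
h_\xi=T\psi(F/T)\,\chi(Q).
$$
Replacing $u_i$ by $-u_i$ changes the sign of $F$ and leaves $Q$ unchanged. Hence it changes the sign of $h_\xi$.

The factor $T\psi(F/T)$ is bounded by $2T$, and its gradient has norm at most $\sqrt Q\le C$. By (S.4), its derivatives of order $2,\dots,q$ are bounded by $C(T^{-1}+m^{-1/2})$. The derivatives of $\chi(Q)$ of order $1,\dots,q$ are bounded by $Cm^{-1/2}$. It follows that
$$
[h_\xi]_1\le(1+3\epsilon/4)\sqrt{k\lambda}+Cm^{-1/4},\qquad [h_\xi]_j\le Cm^{-1/4}\quad(2\le j\le q).
$$

Finally, $|h_\xi-F|\le|F|$, and $h_\xi=F$ unless $|F|>T$ or $\chi(Q)\ne1$. By (S.2) and (S.4), $\mathbb EF^4\le C$. Together with (S.5), this bounds the probability of the exceptional event by $C/m$. Hence $\mathbb E(h_\xi-F)^2\le Cm^{-1/2}$. For an irregular $\xi$, this mean square equals one. Choosing first $m$ and then $n$ large proves the lemma. ∎

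The constants in this proof grow with $k$, so growing order needs a different argument.

**Lemma 2.** *If $\min(k,n)$ is large enough, then (P1)–(P3) can be satisfied with $M=n^k$.*

*Proof.* In this proof, $C$ is absolute, limits are as $\min(k,n)\to\infty$, and expectations are over both $U$ and $\xi$. Take $\phi(x)=\sqrt2\sin(\pi x)$ in the uniform case and $\phi(x)=x$ in the normal case. Then $\mathbb E\phi^2=1$, $\mathbb E\phi'^2=\lambda$, and $\phi'$ and $\phi''$ are bounded.

*The interaction.* Put $z_i=n^{-1/2}\phi(u_i)$. On the set $\Omega$ where no $z_i$ vanishes, which has probability one, define
$$
R_i=|z_i|^{-1},\qquad y_i=R_iz_i,\qquad F=F_\xi=\xi[y_1,\dots,y_k],
$$
where $\xi$ is an array of signs of order $k$ and side $n$. The functions $\Phi_\nu=\prod_i\sqrt n\,y_{i,\nu_i}$ are orthonormal, by sign symmetry and exchangeability of the coordinates.

Given $U$, the variable $F$ is a unit sum. Its coefficients are bounded in absolute value by $\max_r|y_{1,r}|$, which tends to zero in probability. This gives $\mathbb EF^4\le3$ and, by Lindeberg's theorem, (P3).

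We have $R_1\to1$ in probability, and $\mathbb ER_i^4\le C$ for $n\ge5$. To see the second fact, write $|z_i|^2$ as the average of its five-coordinate averages, and apply Jensen's inequality to $x\mapsto x^{-2}$. The expectation for $n=5$ is finite because $\phi$ of one coordinate has a bounded density near zero.

For $J\subseteq\{1,\dots,k\}$, let $A_J$ be the array obtained by contracting $\xi$ with $y_i$ for all $i\notin J$. Given $U$, its entries are unit sums in disjoint sets of signs, so (S.3) applies. Write $A_i=A_{\{i\}}$.

*The gradient.* With $\odot$ denoting the coordinatewise product,
$$
\nabla_{u_i}F=n^{-1/2}R_i\,\phi'(u_i)\odot(A_i-Fy_i).
$$
Given $U$, the entries of $A_i$ are independent, with variance one and fourth moment at most three. Hence $n^{-1}|\phi'(U_i)\odot A_i|^2\to\lambda$ in mean square. The term containing $Fy_i$ has norm at most $Cn^{-1/2}R_i|F|$. So $|\nabla_{u_i}F|^2\to\lambda$ in probability.

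Also, $\mathbb E|\nabla_{u_i}F|^4\le Cn^{-2}\mathbb E(R_i^4|A_i|^4)\le C$, so the convergence holds in mean. The $k$ squared norms have the same law, and therefore
$$
\mathbb E\big|\,k^{-1}|\nabla F|^2-\lambda\,\big|\to0. \tag{S.6}
$$

*Increments.* Let $u,u+v\in\Omega$ and $\Delta_i=y_i(u+v)-y_i(u)$. The increment of $z_i$ has norm at most $Cn^{-1/2}|v_i|$, and differs from its linear part by at most $Cn^{-1/2}|v_i|^2$.

When $z$ changes by $\zeta$, the vector $z/|z|$ changes by at most $2|\zeta|/|z|$. This change differs from its linear part by at most $C|\zeta|^2/|z|^2$. The last bound follows from Taylor's theorem if $|\zeta|\le|z|/2$, and from the preceding bound otherwise. Hence
$$
|\Delta_i|\le Cn^{-1/2}R_i|v_i|,\qquad 
|\Delta_i-\nabla y_i(u)[v_i]|\le Cn^{-1/2}(R_i+R_i^2)|v_i|^2 .
$$

By multilinearity, $F(u+v)-F(u)=\sum_{J\ne\emptyset}A_J[\Delta_i:i\in J]$. For the terms with $|J|=j\ge2$, use the Cauchy–Schwarz inequality and $\sum_{|J|=j}\prod_{i\in J}|v_i|^2\le|v|^{2j}/j!$. This gives
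$$
|F(u+v)-F(u)|\le|\nabla F(u)|\,|v|+W_1|v|^2+\sum_{j=2}^kW_j|v|^j, \tag{S.7}
$$
where
$$
W_1=Cn^{-1/2}\max_i|A_i|(R_i+R_i^2),\qquad 
W_j^2=\frac1{j!}\sum_{|J|=j}\|A_J\|_{\rm op}^2\prod_{i\in J}\frac{CR_i^2}{n}\quad(j\ge2).
$$
Bounding the squared maximum by a sum of squares gives $\mathbb EW_1^2\le Ck$. By (S.3) and the independence of the $R_i$,
$$
\mathbb EW_j^2\le\frac{C^jk^jn^{1-j}}{\{(j-1)!\}^2}\qquad(j\ge2).
$$

Fix $T=5/\epsilon$, and put $\Lambda=(1+\epsilon)\sqrt{k\lambda}$ and $\varrho=2T/\Lambda\le2T/\sqrt k$. Then $W=W_1\varrho+\sum_{j\ge2}W_j\varrho^{j-1}$ satisfies
$$
\mathbb EW\le CT+C\sqrt k\,\{\exp(CT/\sqrt n)-1\}=o(\sqrt k). \tag{S.8}
$$

*The modification.* Let
$$
\mathcal G_\xi=\{u\in\Omega:\ |F|\le T,\ \ |\nabla F|+W\le\Lambda\}.
$$
The restriction of $F$ to $\mathcal G_\xi$ is $\Lambda$-Lipschitz. For two points within distance $\varrho$, this follows from (S.7). For points further apart, it follows from $2T=\Lambda\varrho$.

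By McShane (1934), a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Let $h^0$ be such an extension, truncated to $[-T,T]$, and put $h^0=0$ if $\mathcal G_\xi$ is empty. By (S.6) and (S.8), $\mathbb P(|\nabla F|+W>\Lambda)\to0$. Hence
$$
\mathbb E(h^0-F)^2\le4\,\mathbb E\big(F^21\{|F|>T\}\big)+o(1)\le12/T^2+o(1),
$$
which is eventually below $\epsilon^2$. Finally, set
$$
h_\xi(u)=2^{-k}\sum_{\varsigma\in\{-1,1\}^k}\Big(\prod_i\varsigma_i\Big)h^0(\varsigma_1u_1,\dots,\varsigma_ku_k).
$$
This operation makes the function odd in each group and does not increase its Lipschitz constant. It is an orthogonal projection that fixes $F$, so it does not increase the mean squared distance to $F$. This proves (P1) and (P2). ∎

### S3. Proof of Proposition 2

We may assume $\epsilon<1/4$. Under (U), choose disjoint sets $I_i$ of size $n=\lfloor p/(2k)\rfloor$ outside the support of $\alpha$, and put $U_i=X_{I_i}$.

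Under (G), let the $I_i$ be disjoint intervals of length $\lfloor p/k\rfloor$. Choose an integer $r$ with $r^{-1}\sum_{j,j'\le r}\rho^{|j-j'|}\ge(1-\epsilon)c$. Inside $I_i$, take $\lfloor|I_i|/r\rfloor$ disjoint runs of $r$ consecutive indices, and consider their normalized indicator vectors.

In this orthonormal system, the quadratic form $\Sigma$ has nonnegative entries, diagonal entries at least $(1-\epsilon)c$, and row sums at most $c$. By Gershgorin's theorem, every $v$ in the span satisfies
$$
v^\top\Sigma v\ge(1-2\epsilon)c\,|v|^2. \tag{S.9}
$$

Now require $v^\top X$ to be uncorrelated with $\alpha^\top X$ and with the at most two covariates adjacent to $I_i$. These are at most three linear conditions. They make $v^\top X$ uncorrelated with all of $X_{-I_i}$, because its covariance with $X_j$ is multiplied by $\rho$ at each further step away from $I_i$.

In the remaining subspace, choose $n=\lfloor|I_i|/r\rfloor-3$ vectors that are orthonormal with respect to $\Sigma$. Let them be the columns of $V_i$, and put $U_i=V_i^\top X$. Then $U$ is standard normal. By (S.9) and the disjointness of the intervals, the map $X\mapsto U$ has operator norm at most $\{(1-2\epsilon)c\}^{-1/2}$.

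In both designs, $U_i$ is independent of $(X_{-I_i},\alpha^\top X)$, and the other groups are functions of $X_{-I_i}$. Moreover, $n$ is eventually at least a constant multiple of $p/k$, which tends to infinity. Apply Lemma 1 if $k$ is fixed and Lemma 2 otherwise, and define
$$
\eta_\xi(X)=\frac{\sqrt{1-2\epsilon}}{1+\epsilon}\ \sigma\,h_\xi(U).
$$

Since $\sigma^2=cL^2/k$, this function is $L$-Lipschitz. Oddness in $U_i$ gives (a). The leading fraction lies in $[1-3\epsilon,1]$, so (P2) gives (b) with $4\epsilon$ in place of $\epsilon$. Property (P3) gives (c). Lemma 1 gives (d) with $\epsilon$ multiplied by a constant depending only on $L$, $c$ and $q$. Replacing $\epsilon$ by a smaller number completes the proof. ∎

### S4. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Proposition 1 gives $\mathcal E_l\le\sigma_l^2$. For the rest, it suffices to treat fixed $l$ and $l\to\infty$, since every subsequence has a further subsequence of one of these kinds.

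Apply Proposition 2 with $k=l+1$, taking $\alpha=0$ unless we are proving (ii). Since $\|F_\xi\|=1$, property (b) gives a $\xi$ with $\|\eta_\xi\|\ge(1-\epsilon)\sigma_l$. Every $S$ with $|S|\le l$ misses some $I_i$. So (a) gives $\tau_S=0$, and also $\beta_S=0$ in the setting of (ii). Property (d) gives (iii).

The effects $\eta_\xi$ and $-\eta_\xi$ have the same ensemble. Any reconstruction is therefore at distance at least $\|\eta_\xi\|$ from one of them. Since $\epsilon$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 2.* We first record the growth of $l$ in (R2). Since $2^l\le\binom pl\le N$, we have $l=o(p)$. By maximality of $l$,
$$
(p/l)^l\le N<\binom p{l+1}\le\{3p/(l+1)\}^{l+1}.
$$
Hence
$$
l\to\infty,\qquad \log N=(1+o(1))\,l\log(p/l). \tag{S.10}
$$

(i) Take $k=l+1$ in (R1). In (R2), take $k=\lceil(1+\gamma)l\rceil$ for a fixed $\gamma>0$. Apply Proposition 2 with $\alpha=0$. In both regimes $N/M\to0$. In (R2), this is because (S.10) gives $\log M\ge(1+\gamma-o(1))\log N$.

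Draw $\xi$ uniformly. Let $Y(0)=B\zeta_0$ and $Y(1)=\eta_\xi(X)+B\zeta_1$, where $\zeta_0$ and $\zeta_1$ are standard normal and independent of everything else. Assumption 2 holds, since $\mathbb E\eta_\xi=0$.

Let $\mathcal D$ denote the data. The mutual information $\mathcal I(\xi;\mathcal D)$ is at most the average Kullback–Leibler divergence from the model with $\eta=0$. By (S.2),
$$
\mathcal I(\xi;\mathcal D)\le\frac{N}{2B^2}\,\mathbb E_\xi\mathbb E\{e(X)\eta_\xi(X)^2\}\le\frac{NcL^2}{2B^2}.
$$
The signs are independent, so $\sum_\nu\mathcal I(\xi_\nu;\mathcal D)\le\mathcal I(\xi;\mathcal D)$. Pinsker's inequality gives $\mathbb E\{\mathbb E(\xi_\nu\mid\mathcal D)^2\}\le2\mathcal I(\xi_\nu;\mathcal D)$. Thus the posterior mean $\bar F=\mathbb E(F_\xi\mid\mathcal D)$ satisfies
$$
\mathbb E\|\bar F\|^2\le\frac{NcL^2}{B^2M}\to0. \tag{S.11}
$$

The posterior mean minimizes squared error, so every estimator has
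$$
\mathbb E\|\hat\eta-\sigma F_\xi\|^2\ge\sigma^2(1-\mathbb E\|\bar F\|^2).
$$
By (b) and Minkowski's inequality,
$$
\big(\mathbb E\|\hat\eta-\eta_\xi\|^2\big)^{1/2}\ge(1-\epsilon-o(1))\,\sigma_{k-1}.
$$
Letting $\epsilon$ and $\gamma$ tend to zero proves the lower bound. In (R1), property (d) places the whole prior in the restricted class once $\epsilon\le\epsilon_0$.

(ii) In (R1), the claim follows directly from Proposition 3. In (R2), put $l'=\lfloor(1-\gamma)l\rfloor$ for a fixed $\gamma\in(0,1)$. By (S.10),
$$
3^{l'}\binom{p+l'}{l'}\le(18p/l')^{l'}=N^{1-\gamma+o(1)}.
$$
Both $t^{-2}$ and $l$ are $N^{o(1)}$, so the last term in Proposition 3 is $o(1/l)$. So is $C\omega$, by Assumption 3. The maximum risk is therefore at most $(1+o(1))\sigma_l^2/(1-\gamma)$. Now let $\gamma\to0$ slowly enough. ∎

### S5. Proofs of the corollaries

*Proof of Corollary 1.* We use the following theorem of Erdős (1964). Fix $k$, $n$ and $\gamma>0$. For large $p$, any collection of at least $\gamma\binom pk$ sets of size $k$ contains all transversals of some $k$ disjoint sets $I_1,\dots,I_k$ of size $n$.

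Apply this to the uncovered sets, with $n$ large enough for Lemma 1. A member of $\mathcal S$ that met every $I_i$ would cover a transversal, so each member misses some $I_i$. Put $U_i=X_{I_i}$ and $\eta=\sigma_{k-1}h_\xi(U)/(1+\epsilon)$, with $\xi$ chosen so that $\|h_\xi\|\ge1-\epsilon$. Both $\eta$ and $-\eta$ are $L$-Lipschitz and have $\tau_S=0$ for all $S\in\mathcal S$. This gives the lower bound.

If $\mathcal S$ covers every set of size $k-1$, the ensemble determines the conditional effects on all sets of at most that size. Proposition 1 then gives the upper bound. A partition into blocks of size at most $p/2$ covers all singletons and leaves at least half of the pairs uncovered. ∎

*Proof of Corollary 2.* For the upper bound, let $\hat\eta$ be $\Pi_l\eta$ or $\hat\eta_{l'}$, as appropriate. Let $a$ be $1/2+\hat\eta/(2\sigma_l)$, clipped to $[0,1]$. At a point with $\eta>0$ and $a<1$, we have $\hat\eta\le\sigma_l(2a-1)$. Hence
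$$
(1-a)\eta\le\sigma_l(1-a)(2a-1)+\sigma_l(1-a)^2+\frac{(\eta-\hat\eta)^2}{4\sigma_l}
\le\frac{\sigma_l}4+\frac{(\eta-\hat\eta)^2}{4\sigma_l}.
$$
The case with $\eta<0$ and $a>0$ is symmetric, and the remaining cases contribute no regret. Taking expectations and using Proposition 1 or Theorem 2(ii) gives the upper bound.

For the lower bound, use the effects $\eta_\xi$ from §S4, with $\sigma=\sigma_{k-1}$. They are centered, so the regret is $\tfrac12\mathbb E|\eta_\xi|-\mathbb E(a\eta_\xi)$. By (b) and (c), the first term has average at least $\sigma\{(2\pi)^{-1/2}-\epsilon\}$ over $\xi$.

For a rule based on the ensemble, the second term cancels on averaging over $\eta_\xi$ and $-\eta_\xi$. For a rule based on the sample, its average is at most $\sigma(\mathbb E\|\bar F\|+\epsilon)=\sigma(\epsilon+o(1))$, by (b) and (S.11). Letting $\epsilon$, and $\gamma$ in (R2), tend to zero completes the proof. ∎
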